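# Nearly Tight Complexity Bounds for Second-Order Multiplier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, what it costs a multiplier method to recover from a poor initial multiplier. We treat equality-constrained problems that have a unique regular solution for every right-hand side and a convex primal functional with an $M$-Lipschitz Hessian. The initial multiplier error is at most $R$. With any prescribed penalty parameters $c_1,\dots,c_N$, exact minimizations and one Newton step reduce the error to $41MR^2/S^4$, where $S=\sum_k\sqrt{c_k}$. Conversely, in dimension at least $3N$, no deterministic method that sees the problem only at minimizers of augmented Lagrangians can guarantee an error below $R/4$ unless $S$ is at least of order $(MR)^{1/4}/\log^{3/4}(2N)$. This remains true with derivatives of every order and with adaptively chosen matrix penalties. For penalties bounded by $c\le\sqrt{MR}$, the optimal dimension-independent number of minimizations for a small error $\epsilon$ is of order $(MR/c^2)^{1/4}+\log\log(c^2/M\epsilon)$, up to a logarithmic factor in the first term.

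**Key Words.** Multiplier methods, Newton's method, penalty parameter, oracle complexity, lower bounds.

## 1. Problem Formulation and Main Results

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. We study the problem

$$\text{minimize } f(x),\qquad\text{subject to } h(x)=0. \tag{1}$$

Its augmented Lagrangian and its primal functional are

$$L_c(x,y)=f(x)+y'h(x)+\tfrac12c|h(x)|^2,\qquad p(u)=\min\{f(x): h(x)=u\}. \tag{2}$$

Here $y'$ is the transpose of $y$, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $t_+=\max\{t,0\}$. From now on, $\log$ has base 2. We are given positive constants $M,R$ and an initial multiplier $y_0$.

**Assumption 1.1.**

(a) For each $u\in\mathbb R^m$, the minimum in (2) is attained at a unique point $x(u)$, which is continuous in $u$. At this point $\nabla h$ has rank $m$ and the second-order sufficient condition holds.

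(b) The function $p$ is convex, and $|\nabla^2p(u)-\nabla^2p(v)|\le M|u-v|$ for all $u,v$.

(c) The Lagrange multiplier $y^*=-\nabla p(0)$ satisfies $|y_0-y^*|\le R$.

By standard sensitivity theory, (a) makes $p$ twice continuously differentiable. Conditions (a) and (b) hold, for example, if $h$ is affine and surjective and $f$ is strongly convex with Lipschitz gradient and Hessian. If only $p(u)+\frac12\bar c|u|^2$ is convex, the results apply with $f+\frac12\bar c|h|^2$ in place of $f$ and $c-\bar c>0$ in place of $c$. No bound on $|\nabla^2p(0)|$ is assumed.

For $c>0$, the global minimizer of $L_c(\cdot,y)$ is $x=x(u)$, where $u$ minimizes $p(u)+y'u+\frac12c|u|^2$. The first-order and second-order multiplier updates are (Ref. 2, Chapter 2)

$$\tilde y=y+cu=-\nabla p(u), \tag{3}$$

$$\hat y=y+\{\nabla h(x)'[\nabla^2_{xx}L_c(x,y)]^{-1}\nabla h(x)\}^{-1}u=\tilde y+\nabla^2p(u)u. \tag{4}$$

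Monotonicity of $\nabla p$ gives $(\tilde y-y^*)'u\le0$. From this and Taylor's formula,

$$|u|\le|y-y^*|/c,\qquad|\hat y-y^*|\le\tfrac12M|u|^2. \tag{5}$$

Thus $|\hat y-y^*|\le M|y-y^*|^2/2c^2$. An estimate of this form is the main result of Bertsekas (Ref. 1), who proved it under local assumptions and for inexact minimization. He concluded that a large penalty parameter makes up for a poor initial multiplier. In our setting, the required penalty is of order $\sqrt{MR}$.

Large penalties make the minimizations ill-conditioned. One therefore wants to know how many minimizations are needed with a smaller penalty, and whether some other use of the derivatives avoids this trade-off altogether. To answer the second question, we admit a very wide class of methods.

**Definition 1.1.** A *multiplier method* is a deterministic procedure of the following kind. At step $k=1,2,\dots$, it may stop and return an estimate of $y^*$. Otherwise it selects a vector $y_k$, a scalar $c_k>0$, and a symmetric matrix $C_k$ with $0\prec C_k\preceq c_kI$, and it receives the global minimizer $x_k$ of

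$$f(x)+y_k'h(x)+\tfrac12h(x)'C_kh(x).$$

It may use $m,n,y_0,M,R$. It must act identically at step $k$ on any two problems that have produced the same points $x_1,\dots,x_{k-1}$ and whose functions $f,h$ agree near these points.

The definition allows unlimited memory, derivatives of every order at the minimizers, and arbitrarily large multipliers. We write $u_k=h(x_k)$. When $C_k=c_kI$, we write $\tilde y_k,\hat y_k$ for the updates (3), (4) at step $k$.

**Proposition 1.1.** Let Assumption 1.1 hold.

(a) Let $c_1,\dots,c_N>0$ be prescribed, and put $S=\sum_{k=1}^N\sqrt{c_k}$. There is a multiplier method with $C_k=c_kI$ such that, for an index $k$ determined by $c_1,\dots,c_N$,

$$|h(x_k)|\le9R/S^2,\qquad|\hat y_k-y^*|\le41MR^2/S^4. \tag{6}$$

It uses second derivatives only to form $\hat y_k$.

(b) Let $c>0$ and $\rho=MR/c^2$. There is an iteration with $C_k\equiv cI$, requiring neither $M$ nor $R$, with the following property. For every integer $l\ge0$, its estimate after $\kappa\max\{\rho,1\}^{1/4}+2l$ minimizations is within $(c^2/M)2^{-2^l}$ of $y^*$. Here $\kappa$ is an absolute constant.

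Our main result shows that these bounds can be improved by at most logarithmic factors.

**Proposition 1.2.** Let $N\ge1$, $m=n\ge3N$, and

$$0<S\le\frac{(MR)^{1/4}}{150\,(4+\log N)^{3/4}}. \tag{7}$$

Consider any multiplier method that, on problems satisfying Assumption 1.1, makes at most $N$ minimizations and keeps $\sum_k\sqrt{c_k}\le S$. There is such a problem, with $f$ convex and $h(x)=x$, on which

$$|h(x_k)|\ge R/(96S^2)\quad\text{for all }k, \tag{8}$$

and on which the returned estimate is at distance at least $R/4$ from $y^*$.

**Corollary 1.1.** Let $\rho=MR/c^2\ge1$ and $0<\epsilon\le c^2/(16M)$. Let $\mathcal N$ be the least number such that, in every dimension, some multiplier method with $c_k\le c$ finds $y^*$ to within $\epsilon$ on all problems satisfying Assumption 1.1, using at most $\mathcal N$ minimizations. For absolute constants $\kappa_1,\kappa_2>0$,

$$\kappa_1\left[\frac{\rho^{1/4}}{\log^{3/4}(2\rho)}+\log\log\frac{c^2}{M\epsilon}\right]\le\mathcal N\le\kappa_2\left[\rho^{1/4}+\log\log\frac{c^2}{M\epsilon}\right].$$

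The resource that overcomes a poor initial multiplier is therefore $\sum_k\sqrt{c_k}$. This is a natural measure of work, since iteration bounds for conjugate gradient and accelerated gradient minimization of $L_c$ grow like $\sqrt c$. In this measure the remedy of Ref. 1, one minimization with $c$ of order $\sqrt{MR}$, is optimal up to the logarithm. Any other prescribed division of the budget does equally well, up to a constant. Moreover, (8) matches the first bound in (6), which is attained without second derivatives. In the range (7), higher derivatives thus improve the worst-case constraint violation by at most a constant factor.

Work on second-order multiplier methods has concentrated on local rates; see Refs. 1–2 and, for conic constraints, Chen, Zhu, and Zhao (Ref. 3). Global bounds follow from general theory, because the dual functional $\min_xL_c(x,y)$ is self-concordant up to sign and scale. This gives order $\rho^2$ for damped Newton steps (Ref. 4), and order $\rho$, up to logarithms, for path following (Ref. 5). Linear rates for first-order updates, and the accelerated Newton bounds for strongly convex functions (Refs. 6–7), involve the modulus of strong concavity of the dual. The constants $M,R,c$ do not control that modulus.

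The ingredients of Proposition 1.1 are largely known. The update (3) is a dual proximal step (Rockafellar, Ref. 8). We use the acceleration of Güler (Ref. 9), followed by a variable-parameter form of the gradient-reducing methods of Kim and Fessler (Ref. 10) and Lee, Park, and Ryu (Ref. 11). The idea of running two such phases in succession appears in Ref. 12.

The closest lower bound that we know is that of Arjevani, Shamir, and Shiff (Ref. 7). It has exponent $2/7$ and concerns methods that evaluate the derivatives of a strongly convex function at points of their choice. A multiplier method instead chooses $y$ and receives $u$, while smoothness is assumed in $u$. Lower bounds for proximal methods (see the discussion in Ref. 13) impose no such smoothness. We use the resisting oracle technique of Nemirovsky and Yudin (Ref. 14) and, as in Ref. 7, terms that are cubic near zero and quadratic farther out. The central new step is Lemma 3.1.

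Our results have three limitations. Assumption 1.1 is global, unlike the assumption of Ref. 1. The upper bounds are proved for exact minimization. The lower bound does not cover randomized methods, or methods that evaluate $f$ at points other than the minimizers $x_k$.

## 2. Proof of Proposition 1.1

Define the dual gap

$$F(y)=p(0)-\inf_u\{p(u)+y'u\}.$$

Then $F\ge0$ and $F(y^*)=0$. By (3), the infimum for $y=\tilde y_k$ is attained at $u_k$. Hence $F_k:=F(\tilde y_k)$ is finite, and

$$F_k\le F(y)+u_k'(y-\tilde y_k)\quad\text{for all }y. \tag{9}$$

Fix $1\le J<N$, and put

$$S_k=\sum_{i=1}^k\sqrt{c_i},\qquad T_k=\sum_{i=k}^N\sqrt{c_i},\qquad S_0=T_{N+1}=0.$$

For $k\le J$, let $A_k=S_k^2/2$ and $\alpha_k=A_k-A_{k-1}$. Starting from $v_0=\tilde y_0=y_0$, set

$$y_k=(A_{k-1}\tilde y_{k-1}+\alpha_kv_{k-1})/A_k,\qquad v_k=v_{k-1}+\alpha_ku_k. \tag{10}$$

For $J<k\le N$, let $b_k=T_k^2-T_{k+1}^2$. Starting from $r_J=0$, set

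$$y_k=\tilde y_{k-1}+(\tfrac12b_k-c_k)r_{k-1},\qquad r_k=r_{k-1}+b_kT_k^{-2}(u_k-r_{k-1}). \tag{11}$$

**Lemma 2.1.** The iteration (10), (11) satisfies $|u_N|\le2|y_0-y^*|/(S_JT_{J+1})$.

*Proof.* For $k\le J$, add (9) at $y=\tilde y_{k-1}$ with weight $A_{k-1}$ to (9) at $y=y^*$ with weight $\alpha_k$. For $k=1$, terms with the factor $A_0=0$ are omitted. We obtain

$$A_kF_k-A_{k-1}F_{k-1}\le\alpha_ku_k'(y^*-v_{k-1})-A_kc_k|u_k|^2.$$

Since $\alpha_k\le\sqrt{c_k}S_k$, we have $\alpha_k^2\le2A_kc_k$. It follows that $A_kF_k+\frac12|v_k-y^*|^2$ is nonincreasing, and so

$$F_J\le|y_0-y^*|^2/S_J^2. \tag{12}$$

For $k>J$, put

$$w_k=T_k^{-2},\qquad g_k=w_k(u_k-r_{k-1}),\qquad\Delta_k=\tilde y_k-\tilde y_{k-1}.$$

By (3) and (11),

$$r_k=r_{k-1}+b_kg_k,\qquad\Delta_k=\tfrac12b_kr_{k-1}+c_kT_k^2g_k,\qquad r_N=u_N.$$

Also $w_{k+1}r_k=w_kr_{k-1}+(w_{k+1}-w_k)u_k$ for $k<N$, which gives

$$g_k=w_ku_k-\sum_{J<i<k}(w_{i+1}-w_i)u_i.$$

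Two cases of (9) are

$$F_{k-1}-F_k\ge u_k'\Delta_k,\qquad F_N-F_k\ge-u_k'\sum_{j>k}\Delta_j.$$

Sum the first with weights $w_k$ for $J<k\le N$, and the second with weights $w_{k+1}-w_k>0$ for $J<k<N$. The result is

$$w_{J+1}(F_J-F_N)\ge\sum_{k>J}\Delta_k'g_k.$$

Because $b_k\le2\sqrt{c_k}T_k$,

$$\Delta_k'g_k\ge\tfrac12b_kg_k'r_{k-1}+\tfrac14b_k^2|g_k|^2=\tfrac14(|r_k|^2-|r_{k-1}|^2).$$

Hence $|u_N|^2\le4F_J/T_{J+1}^2$, and (12) completes the proof. □

We now prove (a). If $\sqrt{c_k}\ge S/3$ for some $k$, take $y_k=y_0$; then (5) gives $|u_k|\le9R/S^2$. Otherwise, let $J$ be the first index with $S_J\ge S/3$. Then $S_J<2S/3$, so $S_JT_{J+1}\ge2S^2/9$, and Lemma 2.1 gives $|u_N|\le9R/S^2$. In both cases, the second bound in (6) follows from (5).

For (b), define a *cycle of length* $\nu$ to be the iteration (10), (11) with $c_k\equiv c$, $J=\nu$, and $N=2\nu$, followed by the update (4). The algorithm makes runs $j=0,1,\dots$. Run $j$ starts from $y_0$ and performs cycles $i=0,1,\dots$ of lengths

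$$\nu_i=\max\{2^{j-i},1\},$$

each starting from the output of the preceding one. Let $\delta_i$ be the norm of $h$ at the last minimizer of cycle $i$. The run is abandoned as soon as $\delta_i>\delta_{i-1}/2$ for some $i\ge1$.

Put $\eta_i=M\delta_i/(c\nu_i^2)$. Lemma 2.1, (5), and $\nu_{i+1}\ge\nu_i/2$ give

$$\delta_0\le2R/(c4^j),\qquad\delta_{i+1}\le4\eta_i\delta_i,\qquad16\eta_{i+1}\le(16\eta_i)^2. \tag{13}$$

Consequently, a run that is still active at a cycle with $\eta_i\le1/32$ is never abandoned.

Let $\bar\rho=\max\{\rho,1\}$. Let $i^*,j^*$ be the least integers with $2^{i^*}\ge64\bar\rho$ and $16^{j^*}\ge64\bar\rho$. Run $j^*$, if reached, has $\eta_0\le1/32$ and is therefore the last run. Any run that survives cycle $i^*$ has

$$\eta_{i^*}\le2^{1-i^*}\rho\le1/32,$$

and is also the last. The number of minimizations through cycle $i^*$ of the last run is thus at most

$$\sum_{j=0}^{j^*}[2^{j+2}+2(i^*+1)]\le\kappa\bar\rho^{1/4}.$$

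For $i\ge i^*\ge j^*$ we have $\nu_i=1$, and (13) gives $16\eta_{i^*+l}\le2^{-2^l}$. By (5), the output of cycle $i^*+l$ has error at most $(c^2/2M)\eta_{i^*+l}^2$. This proves (b). □

## 3. Proof of Proposition 1.2

We answer each step of the method by adding a convex term to the objective. The term pushes the minimizer in a new direction, so far that all later terms vanish near it. For this to work, each term must switch on abruptly, with a third derivative of order one. If each term depended on a single affine function, all $N$ terms could switch on at the same point, and the Lipschitz constant of the Hessian would be of order $N$. The following construction reduces this constant to order $\log^3(2N)$.

Let $q=4+\log N$ and $J\le N$. Let $e_1,\dots,e_J$ be orthonormal vectors, and let the numbers $a_j$ satisfy

$$a_j\ge1/(2N),\qquad a_1+\dots+a_J\le1. \tag{14}$$

Put $t_0=0$, $z_0(u)=-3$, and, for $1\le j\le J$,

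$$t_j=\sum_{l<j}a_l+\tfrac12a_j,\qquad z_j(u)=\sum_{l<j}\sqrt{a_l}\,e_l'u+\tfrac12\sqrt{a_j}\,e_j'u.$$

With $\tau(t)=t+t^{5/4}$, define

$$\xi_{ij}(u)=z_j(u)-z_i(u)-\tau(t_j-t_i)\quad(0\le i<j),\qquad\zeta_j(u)=\Big[\sum_{i=0}^{j-1}\xi_{ij}(u)_+^q\Big]^{1/q}.$$

Each $\xi_{ij}$ is affine, and

$$|\nabla\xi_{ij}|^2\le t_j-t_i<1,\qquad\xi_{ij}\le\zeta_j. \tag{15}$$

Finally, set

$$\psi_a(\zeta)=\frac{a\zeta^3}{a+\zeta}\quad(\zeta\ge0),\qquad\phi_J(u)=\sum_{j=1}^J\psi_{a_j}(\zeta_j(u)).$$

The $j$th term depends only on $a_1,\dots,a_j$ and $e_1,\dots,e_j$.

For a point $u$ and an index $j$ with $\zeta_j(u)>0$, write

$$\omega_j=\frac{a_j}{a_j+\zeta_j(u)},\qquad\ell_j=\max\{t_j-t_i:\xi_{ij}(u)>0\}.$$

The factor $\omega_j$ is close to one when term $j$ is just switching on. The next lemma uses the strict superadditivity of $\tau$ to show that this cannot happen for many terms with large $\ell_j$.

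**Lemma 3.1.** At every point $u$,

$$\sum_{j:\,\zeta_j>0}\omega_j\ell_j^{3/2}\le600q.$$

*Proof.* Fix $\ell\in\{1/2,1/4,\dots\}$, and divide $[0,1)$ into $2/\ell$ half-open intervals of length $\ell/2$. Call a *group* the set of indices $j$ such that $\zeta_j>0$, $\ell<\ell_j\le2\ell$, and $t_j$ lies in a given one of these intervals. Every index with $\zeta_j>0$ belongs to exactly one group, for exactly one $\ell$.

Let $j<k$ be in the same group. Choose $i$ with $\xi_{ik}>0$ and $t_k-t_i>\ell$. Put $\alpha=t_j-t_i$ and $\beta=t_k-t_j$. Then $\beta<\ell/2<\alpha$, and in particular $i<j$. By (15),

$$\begin{aligned}\zeta_j+\zeta_k&\ge\xi_{ij}+\xi_{jk}=\xi_{ik}+(\alpha+\beta)^{5/4}-\alpha^{5/4}-\beta^{5/4}\\&\ge\tfrac54\alpha^{1/4}\beta-\alpha^{1/4}\beta\ge\tfrac15\ell^{1/4}(t_k-t_j).\end{aligned}$$

Let $t^*$ be the value of $t_j$ at an index of the group with smallest $\zeta_j$. Every index of the group then satisfies $\zeta_j\ge\frac1{10}\ell^{1/4}|t_j-t^*|$, whence

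$$\omega_j\le10\,\ell^{-1/4}\frac{a_j}{a_j+|t_j-t^*|}.$$

The intervals $[t_j-a_j/2,t_j+a_j/2]$ lie in $[0,1]$ and do not overlap. For $t$ in the $j$th of them, (14) gives

$$|t-t^*|+1/(4N)\le a_j+|t_j-t^*|.$$

The sum of $\omega_j$ over the group is therefore at most

$$10\,\ell^{-1/4}\int_0^1\frac{dt}{|t-t^*|+1/(4N)}\le20\,\ell^{-1/4}\ln(1+4N)\le20q\,\ell^{-1/4}.$$

Summing over all groups, we obtain the bound

$$\sum_\ell\frac2\ell\,(2\ell)^{3/2}\,20q\,\ell^{-1/4}=80\sqrt2\,q\sum_{r\ge1}2^{-r/4}\le600q.\qquad\square$$

**Lemma 3.2.** The function $\phi_J$ is convex and twice continuously differentiable. Its Hessian is Lipschitz with constant $3\cdot10^5q^3$, and $|\nabla\phi_J(0)|\le6$.

*Proof.* With $\omega=a/(a+\zeta)$, differentiation gives

$$\psi_a'=a(2\zeta-a+a\omega^2)=\frac{a\zeta^2(3a+2\zeta)}{(a+\zeta)^2},\qquad\psi_a''=2a(1-\omega^3),\qquad\psi_a'''=6\omega^4.$$

Hence

$$a(2\zeta-a)\le\psi_a'\le2a\zeta, \tag{16}$$

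$$0\le\psi_a'\le3\omega\zeta^2,\qquad0\le\psi_a''\le6\omega\zeta,\qquad0\le\psi_a'''\le6\omega. \tag{17}$$

Each $\zeta_j$ is convex and $\psi_a$ is convex and nondecreasing, so $\phi_J$ is convex. At $u=0$ we have $1\le\xi_{0j}\le3$ and $\xi_{ij}<0$ for $i\ge1$. Thus $\zeta_j=\xi_{0j}$ near $0$, and (14)–(16) give $|\nabla\phi_J(0)|\le\sum_j6a_j\le6$.

Since $q>3$, the function $\zeta_j$ is three times continuously differentiable where it is positive. Fix such a point, differentiate in a unit direction $v$, and put $B=2\sqrt{\ell_j}$. By (15), $|\nabla\xi_{ij}'v|\le B/2$ whenever $\xi_{ij}>0$. Let $Q=\zeta_j^q$. Hölder's inequality and $N^{1/q}\le2$ give, for $r=1,2,3$,

$$|Q^{(r)}|\le(qB/2)^r\sum_i(\xi_{ij})_+^{q-r}\le(qB)^r\zeta_j^{q-r}.$$

Differentiating $\zeta_j=Q^{1/q}$, we find

$$|\zeta_j^{(1)}|\le B,\qquad|\zeta_j^{(2)}|\le2qB^2/\zeta_j,\qquad|\zeta_j^{(3)}|\le6q^2B^3/\zeta_j^2. \tag{18}$$

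By (17) and (18), the gradient of $\psi_{a_j}(\zeta_j)$ is $O(\zeta_j^2)$ and its Hessian is $O(\zeta_j)$. This term is therefore twice continuously differentiable everywhere, with zero Hessian where $\zeta_j=0$. Where $\zeta_j>0$, its third derivative in the direction $v$ has absolute value at most

$$\omega_jB^3(6+36q+18q^2)\le224q^2\omega_j\ell_j^{3/2}.$$

Let $T$ be the sum of the third derivatives of the terms with $\zeta_j>0$. By Lemma 3.1,

$$|T[v,v,v]|\le134400\,q^3|v|^3.$$

The identity

$$6T[v,w,w]=T[v+w]^3+T[v-w]^3-2T[v]^3$$

then shows that $|T[v,w,w]|\le2\cdot134400\,q^3$ for unit vectors $v,w$.

On any line, each set $\{\zeta_j=0\}$ is an interval, possibly empty. Along a line with unit direction $v$, the Hessian $\nabla^2\phi_J$ is thus continuous and has derivative $T[v,\cdot,\cdot]$ at all but finitely many points. Integration gives the Lipschitz bound. □

We now construct the problem. Let $h(x)=x$, so that $f=p$ and $x_k=u_k$. Put

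$$K=8S^2,\qquad d=\frac R{12K}=\frac R{96S^2},\qquad p_k(u)=Kd^2\phi_k(u/d)-y_0'u,$$

with $\phi_0=0$. Whenever (14) holds, Lemma 3.2 and (7) show that $\nabla^2p_k$ is Lipschitz with constant

$$3\cdot10^5q^3K/d=2.304\cdot10^8q^3S^4/R\le M/2, \tag{19}$$

and that

$$|\nabla p_k(0)+y_0|\le6Kd=R/2. \tag{20}$$

Thus each $p_k$ defines a problem satisfying Assumption 1.1.

The numbers $a_k$ and vectors $e_k$ are chosen inductively. Suppose that the method, applied to $p_{k-1}$, has received $u_1,\dots,u_{k-1}$ and now selects $y_k,c_k,C_k$. Set

$$a_k=\tfrac12(\sqrt{c_k}/S+1/N). \tag{21}$$

The limits on the method ensure (14). Let $e_k$ be a unit vector orthogonal to

$$C_k^{-1}(y_k-y_0)\qquad\text{and}\qquad e_l,\quad u_l,\quad C_k^{-1}e_l\quad(l<k). \tag{22}$$

Such a vector exists because $m\ge3N$. Let $u_k$ be the minimizer of $p_k(u)+y_k'u+\frac12u'C_ku$.

For the induction to be consistent, later terms must not change earlier answers. This is the first assertion of the next lemma.

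**Lemma 3.3.** Suppose that the construction has been carried out through step $J$, and let $k\le J$. Then $p_J=p_k$ near $u_k$. Moreover, the vector $w=\sum_{l\le J}\sqrt{a_l}\,e_l$ satisfies $w'u_k\le-d$.

*Proof.* All functions $z_j,\xi_{ij},\zeta_j$ below are evaluated at $\bar u=u_k/d$. The optimality condition for $u_k$ is

$$u_k=-C_k^{-1}(y_k-y_0)-Kd\,C_k^{-1}\nabla\phi_k(\bar u).$$

The vector $\nabla\phi_k(\bar u)$ lies in the span of $e_1,\dots,e_k$. By (22),

$$e_k'\bar u=-K(e_k'C_k^{-1}e_k)\,e_k'\nabla\phi_k(\bar u),\qquad e_k'C_k^{-1}e_k\ge1/c_k.$$

Only the last term of $\phi_k$ varies in the direction $e_k$. If $\zeta_k>0$, then

$$e_k'\nabla\phi_k(\bar u)=\tfrac12\sqrt{a_k}\,\psi_{a_k}'(\zeta_k)\sum_i\big[(\xi_{ik})_+/\zeta_k\big]^{q-1}\ge\tfrac12\sqrt{a_k}\,\psi_{a_k}'(\zeta_k).$$

If $\zeta_k=0$, the two outer expressions vanish. Put $\delta=-\frac12\sqrt{a_k}\,e_k'\bar u$. By (21), $c_k\le4S^2a_k^2$. Together with (16) and (17), this gives

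$$\delta\ge\frac{Ka_k}{4c_k}\psi_{a_k}'(\zeta_k)\ge\frac{\psi_{a_k}'(\zeta_k)}{2a_k}\ge(\zeta_k-a_k/2)_+. \tag{23}$$

Now let $k<j\le J$. By (22), $e_l'\bar u=0$ for $l>k$, and hence $z_j=z_k-\delta$. For $i<k$, we use (15), (23), and $\tau'\ge1$ to obtain

$$\xi_{ij}\le\xi_{ik}-\delta-(t_j-t_k)\le a_k/2-(a_k+a_j)/2<0.$$

For $k\le i<j$, we have $z_j\le z_i$, so again $\xi_{ij}<0$. Thus $\zeta_j$ vanishes near $\bar u$, which proves the first assertion.

For the second, (15) and (23) give

$$w'\bar u=z_k-\delta=\xi_{0k}-3+\tau(t_k)-\delta\le(a_k/2+t_k)+t_k^{5/4}-3\le-1.\qquad\square$$

By convexity, Lemma 3.3 implies that $u_k$ is also the minimizer at step $k$ when $p_k$ is replaced by any later $p_J$. By Definition 1.1, the method applied to $p_J$ repeats the steps already constructed. The induction can therefore continue until the method stops, after $J\le N$ minimizations.

Let $e=w/|w|$; if $J=0$, let $e$ be any unit vector. Since $|w|\le1$, we have $e'u_k\le-d$ for all $k\le J$. This proves (8).

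By (7), the number $r=\sqrt{2R/M}$ is smaller than $d$. The convex function

$$p^+(u)=p_J(u)+\tfrac1{12}M(r+e'u)_+^3$$

therefore agrees with $p_J$ near every $u_k$. The added term has an $(M/2)$-Lipschitz Hessian, and its gradient at $0$ is $(R/2)e$. By (19) and (20), $p^+$ also satisfies Assumption 1.1.

The method makes the same steps and returns the same estimate for $p_J$ and for $p^+$. The multipliers of these two problems are at distance $R/2$. For one of them, the error is at least $R/4$. □

## 4. Proof of Corollary 1.1

The upper bound follows from Proposition 1.1(b).

For the lower bound, write $N=\mathcal N$. Since $\epsilon<R/4$, we have $N\ge1$, and Proposition 1.2 shows that $S=N\sqrt c$ violates (7). That is,

$$N(4+\log N)^{3/4}>\rho^{1/4}/150.$$

Either $N\ge\rho^{1/4}$, or $4+\log N\le4\log(2\rho)$. In both cases,

$$N\ge\frac{\rho^{1/4}}{450\log^{3/4}(2\rho)}. \tag{24}$$

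For the term in $\epsilon$, we adapt a classical one-dimensional argument (Ref. 14). By scaling, assume that $M=c=1$, so that $R\ge1$. Take $m=n=1$ and $h(x)=x$. The function

$$\beta(t)=t(1-t^2)_+^3$$

is twice continuously differentiable and supported in $[-1,1]$. It satisfies $\beta'(0)=1$ and $|\beta''|\le48$, and $\beta''$ is Lipschitz with constant 48. Put $d_1=1$, $d_{k+1}=2^{-k}d_k^2/200$, and

$$p_k(u)=\tfrac12u^2-y_0u+\sum_{i\le k}\sigma_i2^{-i}d_i^3\,\beta(u/d_i)/48,\qquad\sigma_i=\pm1.$$

For any signs, $0\le p_k''\le2$ and Assumption 1.1 holds.

When the method selects $y_k$, choose $\sigma_k$ so that

$$|y_k+p_k'(0)|\ge2^{-k}d_k^2/48.$$

The minimizer $u_k$ for $p_k$ satisfies $|y_k+p_k'(0)|\le3|u_k|$. Hence $|u_k|>d_{k+1}$, and all later terms vanish near $u_k$. Treating the returned estimate as one further selection, we obtain a problem on which its error exceeds $d_{N+2}$.

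The numbers $\lambda_k=\log(1/d_k)+k+9$ satisfy $\lambda_1=10$ and $\lambda_{k+1}\le2\lambda_k$. Thus $d_{N+2}\ge2^{-20\cdot2^N}$, and

$$N\ge\log\log(c^2/M\epsilon)-5.$$

Together with $N\ge1$ and (24), this gives the lower bound. □

We do not know whether the logarithmic factor in (7) can be removed.
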